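# Minimax Policies When the Adversary Also Has Limited Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $K$-armed bandit game with $n$ rounds, the minimax expected regret is of order $\sqrt{nK}$ against an adversary who never sees the forecaster's actions, and of order $\sqrt{nK\log K}$ against one who sees them all. We determine what this logarithm counts. If the adversary may look at $D$ actions, at times of its choice, the minimax rate is $\sqrt{nK\log(2+\min(D,K))}$, even though a single action carries enough bits to name any arm. More generally, if the forecaster may observe $M$ rewards in each of $m$ rounds, the minimax expected regret is

$$n\min\Bigg\{1,\sqrt{\frac{\log K}{m}+\frac{K\log(2+\min(D,K))}{mM}}\Bigg\}$$

up to numerical factors, for all values of the five parameters. This covers the full information, label efficient, bandit, label efficient bandit and limited advice games. One consequence is that exponential weighting reads more rewards than necessary, even against a non-oblivious adversary: for a small fixed average regret, order $K\log\log K$ rewards are necessary and sufficient. The upper bound carries over to the computation of coarse correlated equilibria.

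**Keywords:** adversarial bandits, minimax rate, non-oblivious adversary, label efficient prediction, limited advice, implicitly normalized forecaster.

## 1. Introduction

We first describe a game that contains the four prediction tasks of Audibert and Bubeck (2010), together with a scale of adversaries running from the oblivious to the non-oblivious one. We then review the known bounds and state our result.

### 1.1 The Prediction Task

> **Parameters:** integers $K\ge2$, $1\le m\le n$, $1\le M\le K$ and $0\le D\le n$, known to both players.
>
> In each round $t=1,\dots,n$:
>
> 1. The forecaster picks an arm $I_t$. At the same time the adversary picks rewards $g_t\in[0,1]^K$. Both may randomize privately.
> 2. The forecaster may make a *query*, at most $m$ times in the game. It then observes $g_{I_t,t}$ and the rewards of up to $M-1$ other arms of its choice.
> 3. The adversary may *look*, at most $D$ times in the game. It then observes $I_t$. It learns nothing else.
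>
> **Figure 1:** The game.

The choice $M=K$ gives the label efficient game, which is the full information game when $m=n$. The choice $M=1$ gives the label efficient bandit game, which is the bandit game when $m=n$. For $m=n$ and general $M$ we get prediction with limited advice (Seldin et al., 2014). We do not assume $n\ge K$.

### 1.2 Regret and Adversaries

The regret and its minimax value are

$$R_n=\max_i\sum_{t=1}^n(g_{i,t}-g_{I_t,t}),\qquad \mathcal V=\inf_{\text{forecasters}}\ \sup_{\text{adversaries}}\ \mathbb ER_n .$$

The adversary is oblivious when $D=0$. When $D=n$ it is non-oblivious in the sense of Audibert and Bubeck: the rewards may depend on all past actions. In between, the adversary is itself label efficient.

### 1.3 Known Regret Bounds

For $M=K$ the rate is $n\sqrt{(\log K)/m}$ whatever the adversary (Cesa-Bianchi et al., 2005; Audibert and Bubeck, 2010).

In the bandit game, Audibert and Bubeck introduced the implicitly normalized forecaster (INF) and removed the logarithm from the bound of Auer et al. (2002) for oblivious adversaries. In their Remark 14 they conjectured that the logarithm returns for non-oblivious ones. Their reason was that the adversary can single out the arm that the forecaster underestimates most. Bacchiocchi et al. (2026) proved the conjectured lower bound, using an adversary that counts every play of every arm.

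For limited advice, Seldin et al. (2014) left a gap between $\sqrt{nK/M}$ and $\sqrt{nK\log(K)/M}$. Against oblivious adversaries, the feedback graph bound of Eldowa et al. (2023) reduces $\log K$ to $\log(2M)$.

| Game ($m=n$) | Lower bound | Upper bound |
|---|---|---|
| Bandit, $D=0$ | $\sqrt{nK}$ | $\sqrt{nK}$ |
| Bandit, general $D$ | $\sqrt{nK}$ | $\sqrt{nK\log K}$ |
| Bandit, $D=n$ | $\sqrt{nK\log K}$ | $\sqrt{nK\log K}$ |
| Limited advice, $D=0$ | $\sqrt{n(\log K+K/M)}$ | $\sqrt{n(K/M)\log(2M)}$ |
| Limited advice, $D=n$ | $\sqrt{n(\log K+K/M)}$ | $\sqrt{n(K/M)\log K}$ |

**Table 1:** The earlier bounds on $\mathcal V$ that we know of, up to constants and truncation at $n$.

### 1.4 Contributions of This Work

**Theorem 1 (Minimax rate)** *For all $n,K,m,M,D$, the value $\mathcal V$ lies between two positive numerical multiples of*

$$n\min\Bigg\{1,\sqrt{\frac{\log K}{m}+\frac{K\log(2+\min(D,K))}{mM}}\Bigg\}.\tag{1}$$

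| Game | Minimax rate |
|---|---|
| Bandit | $\sqrt{nK\log(2+\min(D,K))}$ |
| Label efficient bandit | $n\sqrt{K\log(2+\min(D,K))/m}$ |
| Limited advice, $D=0$ | $\sqrt{n(\log K+K/M)}$ |
| Limited advice, $D=n$ | $\sqrt{n(\log K+(K/M)\log(2+\min(n,K)))}$ |

**Table 2:** Special cases of Theorem 1, with the same conventions.

The main content is the upper bound. The usual analysis takes a union bound over the $K$ arms. A union bound over what the adversary may have seen costs $D\log K$, which is no better even for $D=1$. We show that the forecaster can make $D$ looks no more useful than the inspection of polynomially many arms in $D$.

This matters for the ordinary non-oblivious adversary too. To reach average regret $\varepsilon$, exponential weighting reads of order $K\varepsilon^{-2}\log K$ rewards. For $\varepsilon$ below a numerical constant, Theorem 1 shows that the least possible value of $mM$, over all horizons $n=D$, is of order

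$$\frac K{\varepsilon^2}\log\min\Big\{K,\frac{\log K}{\varepsilon}\Big\}.$$

Our forecaster places the arms on a grid and runs an independent copy of INF on each line of the grid. A look compromises at most two lines. Few arms lie on two compromised lines, and at the moment an arm first does, another of its lines is still intact. In the bandit game, lines that fall behind must stop exploring, which makes them depend on one another. We control this dependence with a hierarchy of grids.

Several ingredients come from earlier work:

- The potential form of INF follows Abernethy et al. (2015). The loss estimates are those of Kocák et al. (2014) and Neu (2015).
- Master algorithms over bandit algorithms were studied by Agarwal et al. (2017).
- Counting the items whose removal changes an outcome is the idea of the sampling lemma (Clarkson, 1995; Gärtner and Welzl, 2001).
- Limiting leakage by rarely updating a shared quantity appears in Blum and Hardt (2015) and Ben-Eliezer et al. (2020).
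- Our lower bound adapts the symmetry argument of Bacchiocchi et al. (2026).

We have not optimized constants, and we make no claim about running time.

### 1.5 Outline

Section 2 defines the grid of forecasters and states a general bound for it. Section 3 treats $M\ge2$, Section 4 treats the bandit games, and Section 5 gives the application to equilibria. Appendix A proves the general bound, Appendix B the lower bound, and Appendix C the two upper bounds.

## 2. A Grid of Implicitly Normalized Forecasters

We work with the losses $\ell_{i,t}=1-g_{i,t}$ and write $L^*=\min_i\sum_t\ell_{i,t}$. For upper bounds we condition on the adversary's randomness, so that it is deterministic. Then $\ell_t$, and the decision to look in round $t$, are fixed by the earlier rounds. We write $\mathbb E_t$ for expectation given those rounds. The letter $c$ denotes numerical constants that may change from line to line.

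### 2.1 Potentials

Call $\psi:(-\infty,0)\to(0,\infty)$ *admissible* if it is continuously differentiable, increasing and convex, if $\psi(0^-)>1$, and if $\Psi(x)=\int_{-\infty}^x\psi$ is finite. Given admissible $\psi_1,\dots,\psi_k$ and $x\in\mathbb R^k$, there is a unique $C(x)>\max_jx_j$ for which the numbers

$$p_j(x)=\psi_j(x_j-C(x))$$

sum to one. This is the implicit normalization of INF. Define

$$\Phi(x)=\min_{y>\max_jx_j}\Big\{y+\sum_j\Psi_j(x_j-y)\Big\}.$$

**Lemma 2** *The function $\Phi$ is convex, $\nabla\Phi=p$, and $\Phi(x)\ge\max_jx_j$. For $u\in\mathbb R_+^k$, the difference $\Phi(x)-\Phi(x-u)$ is nonnegative and satisfies*

$$\sum_jp_j(x)u_j-\frac12\sum_j\psi_j'(x_j-C(x))u_j^2\ \le\ \Phi(x)-\Phi(x-u)\ \le\ \sum_jp_j(x)u_j.\tag{2}$$

*Deleting a coordinate does not increase $\Phi$ and does not decrease any remaining $p_j$.*

**Proof** The minimized expression is jointly convex in $(x,y)$, exceeds $y$, and is stationary at $y=C(x)$. This gives the first three claims, the nonnegativity, and the right side of (2). For the left side, take $y=C(x)$ in the definition of $\Phi(x-u)$ and apply Taylor's formula, using that $\psi'_j$ is nondecreasing. Deleting a coordinate removes a positive term from both sums, so $\Phi$ and $C$ decrease. ∎

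### 2.2 Lines and Layers

Let $b\le\sqrt K$ be an odd integer. Place the arms at distinct points of $\lceil K/b^2\rceil$ copies of $\mathbb Z_b^2$. In each copy, consider the level sets of the four maps $(x,y)\mapsto x,\ y,\ x+y,\ x-y$. Those that contain an arm are called *lines*. Level sets of different maps count as different lines, even when they contain the same arms.

Every line has at most $b$ arms, and every arm lies on four lines. Since $b$ is odd, two different lines share at most one arm. The number $N$ of lines satisfies $4\le N\le\min(4K,8K/b)$.

A *layer* runs one copy of the procedure in Figure 2 on each line. It has parameters $\rho\in(0,1]$ and $\lambda\ge1$, from which we set

$$B=\sqrt{nb\lambda/\rho},\qquad\gamma=\lambda/B,\qquad\text{so that}\qquad b\gamma/\rho=B/n.\tag{3}$$

> The line $\Gamma$ keeps estimates $\hat L_{\Gamma,t}=(\hat L_{\Gamma,i,t})_{i\in\Gamma}$, initially zero. It uses $\psi(x)=B^2/(bx^2)$ for each of its arms, with potential $\Phi_\Gamma$.
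>
> In round $t$:
>
> 1. Its distribution is $q_{\Gamma,t}=\nabla\Phi_\Gamma(-\hat L_{\Gamma,t-1})$.
> 2. It receives an *offer*, written $Z_{\Gamma,t}=1$, with probability $\rho$, independently of the past. Offers to different lines may be correlated.
> 3. Using its own coins, it accepts an offer with a probability $a_{\Gamma,t}$ fixed by the past. If it accepts, it draws an arm from $q_{\Gamma,t}$ and is shown that arm's loss.
> 4. It adds $\displaystyle\hat\ell_{\Gamma,i,t}=\frac{\ell_{i,t}\mathbf 1\{\Gamma\text{ accepts and draws }i\}}{\rho a_{\Gamma,t}q_{\Gamma,i,t}+\gamma}$ to its estimate of arm $i$.
> 5. It *reports* $u_{\Gamma,t}=\Phi_\Gamma(-\hat L_{\Gamma,t-1})-\Phi_\Gamma(-\hat L_{\Gamma,t})$.
>
> **Figure 2:** The forecaster attached to a line.

**Lemma 3** *For every $i\in\Gamma$ we have $\sum_tu_{\Gamma,t}\le2B+\hat L_{\Gamma,i,n}$. If $a=a_{\Gamma,t}>0$, then*

$$0\le u_{\Gamma,t}\le\frac1{\rho a},\qquad\mathbb E_tu_{\Gamma,t}^2\le\frac1{\rho a},\qquad\mathbb E_tu_{\Gamma,t}\ge\langle q_{\Gamma,t},\ell_t\rangle-\frac{2B}{na}.$$

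**Proof** The reports telescope, and the choice $y=B$ shows that $\Phi_\Gamma(0)\le2B$. This gives the first claim.

Drop the indices $\Gamma$ and $t$. By (2), $0\le u\le\langle q,\hat\ell\rangle\le\mathbf 1\{\Gamma\text{ accepts}\}/(\rho a)$, and acceptance has probability $\rho a$. Finally $\psi'=2\sqrt b\,\psi^{3/2}/B$, so (2) gives

$$\mathbb E_tu\ge\sum_iq_i\ell_i\frac{\rho aq_i}{\rho aq_i+\gamma}-\frac{\sqrt b}{B\rho a}\sum_i\sqrt{q_i}\ge\langle q,\ell\rangle-\frac{b\gamma+b/B}{\rho a}.$$

Use $1/B\le\gamma$ and (3). ∎

### 2.3 Insulated Layers

View a run of the game as a finite sequence of steps. For the analysis, we declare that certain outcomes of a step *expose* certain lines. The *environment* of a line $\Gamma$ consists of the losses, the adversary's observations, all offers, all exposures, and the variables of all other lines in all layers. It does not record the forecaster's play in rounds where the adversary does not look.

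**Definition 4** *A layer is $E$-insulated if each of its lines $\Gamma$ has the following properties.*

*(a) The probability $a_{\Gamma,t}$ is a function of the past of $\Gamma$ and of its environment. The coins of $\Gamma$ are tossed only in steps that leave the environment unchanged or expose $\Gamma$.*

*(b) At each step, let $\mu$ be the law of the change in the environment, given the whole past. There is a law $\mu'$ on the changes that do not expose $\Gamma$, computed from the past of the environment alone, such that $\mu(\omega)\le\mu'(\omega)$ for every such change $\omega$.*

*(c) At most two lines of the layer are exposed in one step, and at most $E$ in the whole run. This remains true when the environment is run under the laws $\mu'$.*

**Theorem 5 (General bound for a layer)** *Put $Q=\min\{4K,(E+1)^3\}$ for an $E$-insulated layer, and $Q=4K$ for an arbitrary layer. For every $\delta\in(0,1)$, with probability at least $1-2\delta$,*

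$$\min_\Gamma\sum_{t=1}^nu_{\Gamma,t}-L^*\le2B+\frac B\lambda\log\frac Q\delta+\sqrt{\frac{2n}\rho\log\frac{4K}\delta}+\frac1\rho\log\frac{4K}\delta.\tag{4}$$

The last two terms still contain $\log K$, but they lack the factor $b$ that appears in $B$. This is what makes them affordable.

## 3. Games with at Least Two Observed Rewards

Let $M\ge2$. We use one layer, with $b$ the largest odd integer not exceeding $\min(\sqrt K,K/M)$.

In each round, with probability $m/(2n)$, the forecaster makes offers to $\min(M-1,N)$ lines chosen uniformly at random. Lines always accept, and a single query serves them all. Thus

$$\rho=\frac m{2n}\min\Big\{1,\frac{M-1}N\Big\}.$$

To play, the forecaster uses fresh coins. It draws a line $\Gamma$ with probability proportional to $\exp(-\kappa\sum_{s<t}u_{\Gamma,s})$, where $\kappa=\sqrt{\rho\log(4K)/n}$, and then draws $I_t$ from $q_{\Gamma,t}$.

Here and in Section 4, a forecaster that would exceed its $m$ queries plays arbitrarily from then on.

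**Theorem 6 (Upper bound for $M\ge2$)** *Let $\lambda\ge\log(4+4\min(D,K))$ and*

$$S=n\sqrt{\frac{\log K}m+\frac{K\lambda}{mM}}.$$

*For every $x\ge1$, with probability at least $1-4e^{-\lambda x}$, we have $R_n\le cxS$. In particular $\mathbb ER_n\le cS$.*

**Remark 7** For a comparison arm fixed in advance, the proof of Theorem 5 works with $Q=1$. With $\lambda=\log4$, the same forecaster therefore has pseudo-regret $\max_i\mathbb E\sum_t(g_{i,t}-g_{I_t,t})$ at most a constant times (1) with $D=0$, against every adversary.

## 4. The Bandit Games

When $M=1$, a line learns only by being played. A line that is far behind the leader must therefore decline most offers. If its acceptance probability followed the leader's score directly, the layer would not be insulated.

We let lines compare themselves to a common baseline instead. The baseline comes from a coarse layer that can afford a union bound over all arms. Each finer layer may push the baseline upward a limited number of times, and each push also raises the scores of all coarser layers. Once a layer has used up its pushes, the next layer has gained enough to pay for its own lower accuracy, and the finer layer can be dropped.

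Let $b$ be the largest odd integer not exceeding $\sqrt K$, and let $\lambda=\log(4+4\min(D,K))$. Let $H\ge0$ be the least integer with $2^H\lambda\ge\log(4K)$. For $0\le h\le H$, layer $h$ has parameters

$$\lambda_h=2^h\lambda,\qquad\rho_h=\frac{m\alpha_h}{nN},\qquad\text{where }\alpha_h=\frac{8^{-h}}4.$$

By (3), its scale is $B_h=4^hB$, where $B=B_0$. Further put

$$s_h=2^{-h}B,\qquad\kappa=\frac{\log(N/\alpha_H)}{s_H},\qquad\psi_h(x)=e^{\kappa x}+\frac{\alpha_h}N\Big(1-\frac x{B_h}\Big)^{-2}.$$

Finally let $\zeta_h=c_2B_h/n$ and $k_h=c_38^h$. The numerical constants $c_2$ and $c_3\in\mathbb N$ are fixed in Appendix C.2. In any formula about a line, $h$ denotes its layer.

> Every line has a score $U_\Gamma$, initially zero. All layers start *active*. The baseline $A$ is the current largest score in layer $H$.
>
> In each round:
>
> 1. Compute $P_\Gamma=\psi_h(U_\Gamma-C)$ for the active lines, with $C$ chosen so that these sum to one. For active lines set
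> $$a_\Gamma=\frac12\Big(1+\frac{(A+5B-U_\Gamma)_+}{B_h}\Big)^{-2},$$
> and for the others set $a_\Gamma=0$. Put $f_\Gamma=\rho_ha_\Gamma$ and $f=\sum_\Gamma f_\Gamma$.
> 2. Make an offer to at most one line, choosing each line with probability $\rho_h$. If it accepts, play the arm it draws and make a query. Otherwise draw an active line $\Gamma$ with probability $(P_\Gamma-f_\Gamma)/(1-f)$, and play an arm drawn from $q_{\Gamma,t}$ with fresh coins, without a query.
> 3. Subtract $u_{\Gamma,t}+\zeta_h$ from the score of each active line.
> 4. While some active line has $U_\Gamma>A+4s_h$, take the largest $h$ for which this occurs. The first such line of layer $h$ *fires*: add $s_h$ to every score in layers $h+1,\dots,H$. After its $k_h$-th firing, layer $h$ ceases to be active.
>
> **Figure 3:** The forecaster for the bandit games.

Layer $H$ never fires, so it stays active. The loop in step 4 ends because the total number of firings is bounded.

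**Theorem 8 (Upper bound for $M=1$)** *The forecaster of Figure 3 is well defined and satisfies*

$$\mathbb ER_n\le c\,n\sqrt{\frac{K\log(2+\min(D,K))}m}.$$

Theorems 6 and 8, together with $R_n\le n$, give the upper bound in Theorem 1.

## 5. Coarse Correlated Equilibria

Consider a game with $r$ players, each having $K$ actions and payoffs in $[0,1]$. A payoff query returns one player's payoff at one action profile. A distribution on profiles is an $\varepsilon$-coarse correlated equilibrium if no player gains more than $\varepsilon$ by committing to a fixed action.

For fixed $r$, exponential weighting finds such a distribution with $O(K\varepsilon^{-2}\log K)$ queries. In the zero-sum case this is the method of Grigoriadis and Khachiyan (1995).

**Corollary 9** *Let $\varepsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, an $\varepsilon$-coarse correlated equilibrium can be found with*

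$$c\,\frac{rK}{\varepsilon^2}\log\frac{r\log(2K)}{\varepsilon\delta}$$

*payoff queries. Each player uses only its own payoffs and the actions played by the others.*

**Proof** Put $\Lambda=\log(4+4K)+\log(4r/\delta)$ and $m=n=D=\lceil c\Lambda/\varepsilon^2\rceil$. Each player runs the forecaster of Section 3 with

$$\lambda=\log(4+4\min(n,K))+\log(4r/\delta),\qquad M=\max\{2,\lceil K\lambda/\Lambda\rceil\}\le K.$$

To each player, the others form an adversary in the sense of Figure 1. We have $S^2\le2n\Lambda$. By Theorem 6 with $x=1$, if the constant in $n$ is large enough, all regrets are at most $\varepsilon n$ with probability at least $1-\delta$. The empirical distribution of play is then the required equilibrium. The number of queries is at most $rnM\le crK\lambda/\varepsilon^2$, which has the stated order. ∎

## Appendix A. The General Bound for a Layer

We use Bernstein's inequality for martingales (Freedman, 1975). Suppose $n$ martingale differences are bounded by $\beta$ and have conditional variances at most $v$. Then, with probability at least $1-\delta$, their sum is at most

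$$\sqrt{2nv\log(1/\delta)}+\beta\log(1/\delta).\tag{5}$$

**First step: One supermartingale for each arm of each line.** For $i\in\Gamma$, let $W_{\Gamma,i}$ be the running product of the factors

$$\exp\big(\gamma\hat\ell_{\Gamma,i,t}-\gamma Z_{\Gamma,t}\ell_{i,t}/\rho\big).$$

A factor equals one unless $\Gamma$ receives an offer. In that case we apply it at the step where $\Gamma$ tosses its coins.

Condition on the past and on an offer, and drop indices. If $a=0$, the factor is at most one. Otherwise put $z=\gamma\ell_i/(\rho aq_i+\gamma)<1$. Since $e^z-1\le z/(1-z)\le\gamma\ell_i/(\rho aq_i)$,

$$\mathbb E e^{\gamma\hat\ell_i}=1+aq_i(e^z-1)\le1+\gamma\ell_i/\rho\le e^{\gamma\ell_i/\rho}.\tag{6}$$

So $W_{\Gamma,i}$ is a nonnegative supermartingale starting at one. The expectation in (6) is over the coins of $\Gamma$ only. Write $W_{\Gamma,i}(\sigma)$ for the value after step $\sigma$, and $W^{\rm end}_{\Gamma,i}$ for the final value.

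Let $i^*$ be the first arm attaining $L^*$. We claim that there is a random line $\Gamma^*\ni i^*$ such that

$$\mathbb EW^{\rm end}_{\Gamma^*,i^*}\le Q.\tag{7}$$

Summing over all $4K$ pairs gives the bound $4K$. The next three steps give the bound $(E+1)^3$ for an $E$-insulated layer.

**Second step: Witnesses.** Consider the first step after which at least two of the four lines through an arm $i$ have been exposed. By (c), at most three of them are exposed at that moment. Let $\Gamma$ be the first unexposed one, and say that the *witness* $(\Gamma,i)$ is created at this step.

If $i^*$ has no witness when the game ends, create one in a final step, again using its first unexposed line. In either case, let $(\Gamma^*,i^*)$ be the witness of $i^*$.

Two lines share at most one arm, so the set $\mathcal W$ of witnesses satisfies

$$|\mathcal W|\le J:=\binom E2+1.$$

Let $\mathcal W_\Gamma$ be the set of witnesses whose line is $\Gamma$.

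**Third step: A run in which one line has no influence.** Fix $\Gamma$. In the *shadow run*, the environment evolves under the laws $\mu'$, while $\Gamma$ follows Figure 2. The whole shadow environment is independent of the coins of $\Gamma$. Primes will denote shadow quantities.

Couple the two runs as follows. While they agree, they use the same coins for $\Gamma$. When the shadow environment makes the change $\omega$, the real one makes the same change with probability $\mu(\omega)/\mu'(\omega)$, which is at most one by (b). Otherwise the real run performs the step conditioned on exposing $\Gamma$, and continues independently afterwards.

Each change $\omega$ that does not expose $\Gamma$ then has probability $\mu(\omega)$, so the real run has the correct law. The two runs agree until the first step that exposes $\Gamma$.

Let $\mathcal A_{i,\sigma}$ be the event that $(\Gamma,i)$ is created at step $\sigma$. On this event $\Gamma$ is still unexposed after step $\sigma$, so the runs agree through that step. Hence

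$$\mathbb E\big[W^{\rm end}_{\Gamma,i}\mathbf 1_{\mathcal A_{i,\sigma}}\big]\le\mathbb E\big[W_{\Gamma,i}(\sigma)\mathbf 1_{\mathcal A_{i,\sigma}}\big]\le\mathbb E\big[W'_{\Gamma,i}(\sigma)\mathbf 1_{\mathcal A'_{i,\sigma}}\big]\le\mathbb P(\mathcal A'_{i,\sigma}).\tag{8}$$

The first inequality is the supermartingale property. For the last, condition on the entire shadow environment. This determines $\mathcal A'_{i,\sigma}$ and leaves the law of the coins of $\Gamma$ unchanged, so (6) still applies.

**Fourth step: Counting.** If $\Gamma$ is never exposed in the real run, then $\mathcal W'_\Gamma=\mathcal W_\Gamma$. In every case $|\mathcal W'_\Gamma|\le J$, by (c). Summing (8) over $i$ and $\sigma$ gives

$$\mathbb E\sum_{(\Gamma,i)\in\mathcal W_\Gamma}W^{\rm end}_{\Gamma,i}\le\mathbb E|\mathcal W'_\Gamma|\le\mathbb E|\mathcal W_\Gamma|+J\,\mathbb P(\Gamma\text{ is exposed}).$$

Both ends of this inequality concern the real run only, so we may sum over $\Gamma$. The total is at most $J+JE\le(E+1)^3$, which proves (7).

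**Fifth step: Conclusion.** By (7) and Markov's inequality, with probability at least $1-\delta$,

$$\hat L_{\Gamma^*,i^*,n}\le\sum_t\frac{Z_{\Gamma^*,t}}\rho\ell_{i^*,t}+\frac1\gamma\log\frac Q\delta.$$

Apply (5) to the differences $(Z_{\Gamma,t}/\rho-1)\ell_{i,t}$, with $v=\beta=1/\rho$, and take a union bound over the $4K$ pairs. The first claim of Lemma 3 then gives (4). ∎

## Appendix B. Lower Bounds

Rewards will be conditionally independent Bernoulli variables with mean $1/2$ or $1/2+\Delta$, where $\Delta\le1/4$. The Kullback–Leibler divergence between these two laws is at most $4\Delta^2$ in either direction.

**First step: An oblivious adversary.** Give the higher mean to one uniformly random arm $j^*$. Then $\mathbb ER_n\ge\Delta\sum_t\mathbb P(I_t\ne j^*)$.

Let $\mathbb P_j$ be the law of the forecaster's view when $j^*=j$, and $\mathbb P_0$ its law when all means are $1/2$. The chain rule gives

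$$\frac1K\sum_j\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le\frac{4\Delta^2mM}K,\qquad\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le4\Delta^2m.$$

By the inequalities of Pinsker and Fano,

$$\mathbb P(I_t=j^*)\le\min\Big\{\frac1K+\Delta\sqrt{\frac{2mM}K},\ \frac{4\Delta^2m+\log2}{\log K}\Big\}.$$

This is at most $3/4$ for $\Delta=\frac18\min\{1,\sqrt{K/(mM)}\}$. When $K\ge4$, it is also at most $3/4$ for $\Delta=\frac14\min\{1,\sqrt{(\log K)/m}\}$. When $K\le3$ the first choice is enough, since $K/M\ge1$. Therefore

$$\mathcal V\ge cn\min\Big\{1,\sqrt{\frac{\log K}m+\frac K{mM}}\Big\}.\tag{9}$$

**Second step: An adversary that looks at random times.** Let $D_0=\min(D,\lfloor K/2\rfloor)$ and $s=\lfloor D_0/64\rfloor$. If $s<2^{16}$, then (9) already matches (1). Otherwise $\log s$ is of order $\log(2+\min(D,K))$, and we take

$$\Delta=\frac1{12}\min\Big\{1,\sqrt{\frac{K\log s}{mM}}\Big\}.$$

The adversary draws a uniformly random set $\Theta$ of $s$ arms. In each round it looks with probability $\nu=D_0/(8n)$, until it has looked $D_0$ times. An arm of $\Theta$ is *live* until the adversary has seen it played. Live arms have the higher mean, and all other arms have mean $1/2$.

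While looks remain, each play of a live arm is seen with probability $\nu$, and at most $s$ such plays are ever seen. The looks run out with probability at most $1/8$, by Markov's inequality. The expected number of plays of live arms is therefore at most

$$s/\nu+n/8\le n/4.\tag{10}$$

**Third step: Some arm stays live.** This step follows Bacchiocchi et al. (2026). Draw $j$ uniformly outside $\Theta$. Let $\mathbb P$ be the joint law of $\Theta$, $j$, the looks and the forecaster's view. Let $\mathbb Q$ be the corresponding law when the adversary uses $\Theta\cup\{j\}$ in place of $\Theta$.

Let $\mathcal A$ be the event that every arm of $\Theta$ is seen. Let $\mathcal B$ be the event that $\mathcal A$ holds and $j$ is not seen.

Under $\mathbb P$, the arm $j$ is independent of the run given $\Theta$, and at least $K/2$ arms are never seen. Hence

$$\mathbb P(\mathcal B)\ge\frac{\mathbb P(\mathcal A)}2,\qquad\mathrm{KL}(\mathbb P,\mathbb Q)\le\frac{4\Delta^2mM}{K-s}\le\frac{\log s}{16}.$$

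Under $\mathbb Q$, the arm $j$ is uniform in $\Theta\cup\{j\}$ given this set and the run, so $\mathbb Q(\mathcal B)\le1/s$. Now use

$$\mathrm{KL}(\mathbb P,\mathbb Q)\ge\mathbb P(\mathcal B)\log\frac1{\mathbb Q(\mathcal B)}-\log2.$$

Since $s\ge2^{16}$, we obtain $\mathbb P(\mathcal B)\le1/8$, and so $\mathbb P(\mathcal A)\le1/4$.

**Fourth step: Conclusion.** With probability at least $3/4$, some arm is live throughout the game. By (10), the regret computed from conditional means has expectation at least $\Delta n/2$. By Hoeffding's lemma, the expected maximum of the $K$ noise martingales is at most $\sqrt{n\log(K)/2}$. Hence

$$\mathcal V\ge\Delta n/2-\sqrt{n\log(K)/2}.$$

If $\log K\ge m$, then (9) gives $\mathcal V\ge cn$. Otherwise (9) gives $\sqrt{n\log K}\le c\mathcal V$, and therefore $\mathcal V\ge c\Delta n$. Together with (9), this is the lower bound in Theorem 1. ∎

## Appendix C. Proofs

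We analyze both forecasters without the cap on queries. The number of rounds containing an offer is binomial with mean at most $m/2$. So the cap changes the run with probability at most $e^{-m/6}$.

### C.1 Proof of Theorem 6

We may assume $xS\le n/3$, since $R_n\le n$. Then $\lambda x\le m/6$, so the cap matters with probability at most $\delta:=e^{-\lambda x}$.

**First step: Insulation.** Declare that a look exposes the line from which $I_t$ was drawn. The environment of $\Gamma$ depends on $\Gamma$ only through the draw of a line and an arm in a round with a look.

At such a step, let $\mu'$ be the same draw with $\Gamma$ left out of the normalization. This increases the probability of every other line. At all other steps take $\mu'=\mu$. The layer is thus $D$-insulated, and $\log Q\le3\lambda$.

**Second step: Sizes.** We have $\frac13\min(\sqrt K,K/M)\le b\le K/M$ and $N\le8K/b$. Therefore

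$$\frac b\rho\le\frac{32nK}{mM},\qquad\frac1\rho\le\frac{96n}m\max\Big\{1,\frac{\sqrt K}M\Big\}.$$

Using $\log(4K)\le\min(3\log K,2\sqrt K)$, we get

$$B^2\le32S^2,\qquad\frac n\rho\log\frac{4K}\delta\le cxS^2.\tag{11}$$

Since $S\le n$, the right side of (4) is at most $cxS$.

**Third step: The master.** Let $U_t$ be the vector with entries $-\sum_{s\le t}u_{\Gamma,s}$. Let $\Phi$ be the potential associated with $\psi(y)=2e^{\kappa y}$. The played line has law $\nabla\Phi(U_{t-1})$, and $\Phi(0)=(1+\log(2N))/\kappa$.

Put $X_t=\ell_{I_t,t}+\Phi(U_t)-\Phi(U_{t-1})$. Lemmas 2 and 3, with Jensen's inequality, give

$$\mathbb E_tX_t\le\frac{2B}n+\frac\kappa{2\rho},\qquad|X_t|\le\frac1\rho,\qquad\mathbb E_tX_t^2\le\frac2\rho.$$

By (5) and (11), $\Phi(0)+\sum_tX_t\le cxS$ with probability at least $1-\delta$. On that event,

$$\sum_t\ell_{I_t,t}\le-\Phi(U_n)+cxS\le\min_\Gamma\sum_tu_{\Gamma,t}+cxS.$$

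Theorem 5 completes the high probability bound. Integrating over $x$ gives the bound in expectation. ∎

### C.2 Proof of Theorem 8

**First step: The forecaster is well defined.** The functions $\psi_h$ are admissible. They satisfy $\psi_h'\le\kappa\psi_h$, because $\kappa\ge2/B$. The choice of $\kappa$ gives

$$e^{-\kappa s}\le\frac{\alpha_h}N\quad\text{and}\quad\psi_h(-s)\le\frac{2\alpha_h}N\qquad\text{for all }s\ge s_H.\tag{12}$$

We also have $\sum_h\alpha_h\le2/7$ and $\sum_h\alpha_hB_h\le B/2$.

At the start of each round, every active score is at most $A+4B$. By (12), the normalizing constant satisfies

$$A<C\le A+5B.\tag{13}$$

It follows that $P_\Gamma\ge\psi_h(U_\Gamma-A-5B)\ge f_\Gamma$. Moreover $f\le1/2$. Step 2 of Figure 3 is therefore a valid draw. Overall, it plays an arm drawn from $q_{\Gamma,t}$ with probability $P_\Gamma$.

**Second step: Constants.** We have $B^2\le32n^2K\lambda/m$. The cap on queries changes the expected regret by at most $2ne^{-m/6}\le cn/\sqrt m$. So it suffices to prove $\mathbb ER_n\le cB$.

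We have $2^H\le\lambda_H\le2\log(4K)$, $N\le4K$ and $b\ge\sqrt K/3$. Hence there is a numerical constant $c_1$ with

$$4^H\max\{\log(N/\alpha_H),\,1+\log(4K)\}\le c_1b.\tag{14}$$

This gives $\kappa\le c_1b\gamma_h$, where $\gamma_h=\lambda_h/B_h$. By (3), it follows that $\kappa/\rho_h\le c_1B_h/n$.

Set $c_2=196(2+c_1)$. Then $\kappa\zeta_h\le c_1c_2b\lambda_h/n\le4c_1c_2K/m$. The theorem is trivial if $m/(K\lambda)$ is below any fixed constant. We may therefore assume

$$\kappa\zeta_h\le1/2\quad\text{for all }h,\qquad B\le n.$$

**Third step: Each layer $h<H$ is $(2D+k_h)$-insulated.** A line is exposed when it fires. In a round with a look, we treat step 2 of Figure 3 as a single step, which exposes the line that received the offer and the line that was played.

Fix $\Gamma$ in layer $h<H$. The baseline and all firings belong to its environment, so (a) holds. The environment depends on $\Gamma$ at only two kinds of steps.

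The first kind is a test of the loop in step 4. Its outcome is the line that fires, or the end of the loop. Let $\mu'$ be the point mass at the outcome of the same test with $\Gamma$ ignored. The two outcomes agree unless $\Gamma$ fires, so (b) holds here.

The second kind is step 2 in a round with a look. Let $\mu'$ be the law of that step with two changes:

- The offer is conditioned not to go to $\Gamma$.
- If no line accepts, the line $\Gamma'\ne\Gamma$ is drawn with probability $(P^-_{\Gamma'}-f_{\Gamma'})/(1-f+f_\Gamma)$, where $P^-$ is normalized without $\Gamma$.

This law depends only on the environment. It is well defined by the first step, applied without $\Gamma$. Lemma 2 gives $P^-_{\Gamma'}\ge P_{\Gamma'}$. So every outcome $\omega$ that does not expose $\Gamma$ satisfies

$$\mu'(\omega)\ge\frac1{1-\rho_h}\cdot\frac{1-f}{1-f+f_\Gamma}\,\mu(\omega)\ge\mu(\omega),$$

because $f_\Gamma\le\rho_h/2$ and $1-f\ge1/2$. This proves (b).

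In both runs there are at most $D$ looks and at most $k_h$ firings in layer $h$, which gives (c).

**Fourth step: An upper bound on the potential.** Let $\Phi$ be the potential of the active scores, built from the functions $\psi_h$. Taking $y=B$ in its definition and using (12), its initial value is at most

$$B+\sum_h\alpha_h(1/\kappa+B_h)\le2B.$$

We first show that every active line satisfies

$$\frac{P_\Gamma}{a_\Gamma}\le98P_\Gamma+\frac{123\alpha_h}N.\tag{15}$$

Put $d=(A-U_\Gamma)/B_h$, so that $1/a_\Gamma\le2(6+d)^2$. If $d\le1$, this is at most $98$. If $d>1$, then (12), (13) and $1+d\le2^d$ give

$$P_\Gamma\le\psi_h(-dB_h)\le\frac{\alpha_h}N\big(4^{1-d}+(1+d)^{-2}\big)\le\frac{5\alpha_h}{N(1+d)^2}.$$

Since $(6+d)/(1+d)\le7/2$, inequality (15) follows.

Let $\Delta_t$ be the change of $\Phi$ in step 3 of round $t$. By Lemma 2,

$$\Delta_t\le\sum_\Gamma P_\Gamma\big(-u_{\Gamma,t}-\zeta_h+\kappa u_{\Gamma,t}^2+\kappa\zeta_h^2\big).$$

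Lemma 3, the second step and (15) then give

$$\mathbb E_t[\ell_{I_t,t}+\Delta_t]\le\sum_\Gamma\Big((2+c_1)\frac{B_h}n\frac{P_\Gamma}{a_\Gamma}-\frac{\zeta_h}2P_\Gamma\Big)\le\frac{123(2+c_1)}n\sum_h\alpha_hB_h\le\frac{cB}n.$$

Now consider a firing in layer $h$. Just before it, all active scores in layers above $h$ are at most $A+2s_h$, while the firing line has a score above $A+4s_h$. If we raise the higher layers continuously by $s_h$, they stay at least $s_h$ below the firing line. By (12), their total probability stays at most $2\sum_{h'>h}\alpha_{h'}\le\alpha_h$.

Since $\nabla\Phi=P$, the firing increases $\Phi$ by at most $\alpha_hs_h$. All firings together add at most $\sum_hk_h\alpha_hs_h\le c_3B/2$. Dropping a layer does not increase $\Phi$. The final potential therefore satisfies

$$\mathbb E\Big[\sum_t\ell_{I_t,t}+\Phi^{\rm end}\Big]\le(c+c_3/2)B.\tag{16}$$

**Fifth step: A lower bound on the final potential.** Let $Y_h$ be the left side of (4) for layer $h$, and let $Q_h$ be the corresponding value of $Q$.

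For the top layer, $\log Q_H\le\log(4K)\le\lambda_H$. If there is a layer $h<H$, then $D<K$, and the third step gives

$$\log Q_h\le3\log(2D+k_h+1)\le(7+3\log c_3)\lambda_h.$$

Apply Theorem 5 with $\delta=e^{-\lambda_hx}$, where $x\ge1$. By (3) and (14),

$$\frac n{\rho_h}\log\frac{4K}\delta\le\frac{1+\log(4K)}b\,xB_h^2\le c_14^{-H}xB_h^2.$$

We also have $B_h\le4^Hn$. So there is a numerical constant $c_4$, not depending on $c_3$, such that

$$\mathbb P\big(Y_h>(3\log c_3+c_4x)B_h\big)\le2e^{-\lambda_hx}.$$

Put $T=\sum_h\big(Y_h-(3\log c_3+c_4)B_h\big)_+$. Integrating over $x$ gives

$$\mathbb ET\le2c_4B\sum_h4^he^{-2^h}\le cB.$$

Now fix the integer $c_3$ so that $c_3/4\ge3\log c_3+c_4+c_2$.

Let $h$ be the lowest layer that is active at the end, and let $F$ be the total amount that firings have added to its scores. If $h\ge1$, then layer $h-1$ has fired $k_{h-1}$ times, so $F\ge k_{h-1}s_{h-1}=c_3B_h/4$. If $h=0$, then $F=0$ and $B_h=B$.

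The best final score in layer $h$ is $-L^*-Y_h-c_2B_h+F$, and $\Phi^{\rm end}$ is at least this score. In both cases,

$$\Phi^{\rm end}\ge-L^*-T-c_3B/4.$$

Combining this with (16) gives $\mathbb ER_n\le cB$. ∎

## References

J. Abernethy, C. Lee, and A. Tewari. Fighting bandits with a new kind of smoothness. In *NIPS*, 2015.

A. Agarwal, H. Luo, B. Neyshabur, and R. Schapire. Corralling a band of bandit algorithms. In *COLT*, 2017.

J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research*, 11, 2010.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

F. Bacchiocchi, T. Cesari, and R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.

O. Ben-Eliezer, R. Jayaram, D. Woodruff, and E. Yogev. A framework for adversarially robust streaming algorithms. In *PODS*, 2020.

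A. Blum and M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. In *ICML*, 2015.

N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51:2152–2162, 2005.

K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

K. Eldowa, E. Esposito, T. Cesari, and N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. In *NeurIPS*, 2023.

D. Freedman. On tail probabilities for martingales. *The Annals of Probability*, 3:100–118, 1975.

B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete and Computational Geometry*, 25:569–590, 2001.

M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 18(2):53–58, 1995.

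T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. In *NIPS*, 2014.

G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. In *NIPS*, 2015.

Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. In *ICML*, 2014.
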